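# THE ROUND COMPLEXITY OF BLACK-BOX PARTIALLING OUT IN HIGH-DIMENSIONAL PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Lasso of Zhu (2017) runs $p+1$ nonparametric regressions in parallel. It estimates a $k$-sparse coefficient vector of $l_1$-norm at most $B$ with error of order $\sqrt{k\log p/n}+B\sqrt k\,t^2$, where $t$ is the critical radius of the function class. We study how far this can be improved, in the worst case over classes, by procedures that reach the class only through a least squares solver. They may use $r$ rounds of polynomially many calls, with arbitrary responses, on prespecified subsamples. We assume sub-Gaussian errors, a well-conditioned residual covariance, coefficients of bounded $l_2$-norm, $p\ge n\vee k^2$, $\log p/n\le t^2\le c/k$ and $1\vee k\sqrt{\log p/n}\le B\le\sqrt k$.

For one round, Zhu's bound is optimal up to a constant, including the factor $B$. For more rounds, the answer depends on convexity. Over convex symmetric classes, $B$ is replaced by $1+B(kt^2)^{r-1}$, and this is sharp for each fixed $r$. Over the star-shaped classes that Zhu allows, it is replaced by $1+B/r$, and this is sharp up to a factor $\sqrt{\log p/\log 2r}$. Thus the oracle rate can require any prescribed number of rounds in the first case, and polynomially many in the second.

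*Key words and phrases.* Adaptivity, high-dimensional statistics, lower bounds, oracle complexity, partially linear models.

## 1. Introduction

Consider the partially linear model

$$Y_i=X_i\beta^*+g(\gamma_i)+\eta_i,\qquad \mathbb E[\eta_i\mid X_i,\gamma_i]=0,\qquad i=1,\dots,n,\tag{1}$$

where $\gamma_i$ is univariate, $g$ is unknown and $\beta^*\in\mathbb R^p$ is sparse. Following Robinson (1988), one can regress $Y$ and each column of $X$ on $\gamma$, and then estimate $\beta^*$ from the residuals. The first-step regressions run simultaneously, and they need only a least squares routine for some function class $\mathcal F$.

Zhu (2017) analyzes this method with the Lasso as the second step. Suppose that $\mathcal F$ contains the $p+1$ regression functions and that $\mathcal F-\mathcal F$ is star-shaped with critical radius $t$. For $k$-sparse $\beta^*$ and $\log p/n\lesssim t^2\lesssim1/k$, Theorem 4.1 of that paper gives

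$$|\hat\beta-\beta^*|_2\lesssim\sqrt{\frac{k\log p}{n}}+(|\beta^*|_1\vee1)\sqrt k\,t^2.\tag{2}$$

The first-step error enters only through its square. However, it is multiplied by $|\beta^*|_1$, which can equal $\sqrt k$ for a unit vector. One might hope to remove this factor by cross-fitting, by regressing other combinations of the variables, by changing the second step, or by iterating.

We show that, in the worst case, only iteration helps, and we determine by how much. Let $B\ge1$ bound $|\beta^*|_1$, and put

$$\varepsilon=\sqrt{k\log p/n}+\sqrt k\,t^2 .$$

Under the conditions of Section 3, the best error attainable with $r$ rounds of polynomially many regressions is as follows.

| Classes and rounds | Best error | Bounds match up to |
|---|---|---|
| Either family below, $r=1$ | $\varepsilon+B\sqrt k\,t^2$ | a constant |
| Convex and symmetric | $\varepsilon+B\sqrt k\,t^2(kt^2)^{r-1}$ | a constant depending on $r$ |
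| Star-shaped | $\varepsilon+B\sqrt k\,t^2/r$ | a constant times $\sqrt{\log p/\log 2r}$ |

The lower bounds use no complexity-theoretic conjecture, and they allow unlimited computation between rounds. They concern procedures that must work for every class in the family. They make no claim about a particular known class, such as the Lipschitz functions.

Earlier optimality results treat the class as fully available. Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) study high-dimensional partially linear models with smoothness classes. For a scalar coefficient and general classes, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates containing the squared critical radius. These papers build on the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman (2023), and they are the closest statistical work to ours. Their estimators may solve arbitrary optimization problems over the class, so rounds play no role. Xie and Huang (2026) give evidence of a computational barrier for testing linear functionals in sparse regression. We know of no published lower bound on the number of rounds of nuisance regression.

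Our constructions borrow from several sources. Hiding a segment outside a ball is a standard device for oracle lower bounds [Brieden et al. (2001)]. Chains that are uncovered one link at a time go back to Nemirovski (1994); see also Nesterov (2004). Hiding a coefficient in an unknown covariance is familiar from Cai and Guo (2017). The rate $1/r$ is that of greedy approximation [Barron et al. (2008); Jaggi (2013)], and Karbasi and Larsen (2024) prove an obstruction to parallel boosting.

The difficulty specific to our problem is that the solver is exact, and the class must contain the true regression functions. These functions must lose every least squares competition that the statistician can set up after seeing the data.

Section 2 describes the procedures that attain the upper bounds. Section 3 gives the assumptions, Section 4 the main results, and Section 5 their consequences for $t=n^{-1/4}$. Section 6 lists open questions. The main proofs are in Appendix A and three technical lemmas are in Appendix S.

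**Notation.** We write $|\cdot|_q$ for the $l_q$-norm and $|b|_0$ for the number of nonzero entries of $b$. For $x,y\in\mathbb R^n$, let $\langle x,y\rangle_n=x^Ty/n$ and $|x|_n^2=\langle x,x\rangle_n$. In these expressions a function $f$ stands for $(f(\gamma_i))_{i\le n}$. The index $i$ refers to rows and $j$ to columns. Positive constants $c,C$ may change from line to line. They depend only on the constants $\kappa$ and $A$ of Section 3.

## 2. Estimation procedures

Let $m_0(\gamma_i)=\mathbb E[Y_i\mid\gamma_i]$ and $m_j(\gamma_i)=\mathbb E[X_{ij}\mid\gamma_i]$. Put $v_0=Y-m_0$, $v_j=X_j-m_j$ and $v=(v_1,\dots,v_p)$, so that $v_0=v\beta^*+\eta$. The parameter set is

$$\mathcal B=\{b\in\mathbb R^p:\ |b|_0\le k,\ |b|_1\le B,\ |b|_2\le1\}.$$

Write $\mathrm{LS}(z)$ for a minimizer of $|z-f|_n$ over $f\in\mathcal F$.

**The first round.** Compute $\hat m_0=\mathrm{LS}(Y)$ and $\hat m_j=\mathrm{LS}(X_j)$, with residuals $\hat v_0$ and $\hat v=(\hat v_1,\dots,\hat v_p)$. For an offset $f$, let

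$$b(f)\in\arg\min_{b\in\mathcal B}|\hat v_0-f-\hat vb|_n,\tag{3}$$

and set $\hat\beta^{(1)}=b(0)$. This is the two-step estimator, with a constraint in place of the Lasso penalty. Program (3) is combinatorial, but it makes no call to the solver.

**Refitting, for convex symmetric classes.** In round $s+1$, make a single call and set

$$f^{(s)}=6\sqrt k\;\mathrm{LS}\Big(\frac{\hat v_0-\hat v\hat\beta^{(s)}}{6\sqrt k}\Big),\qquad\hat\beta^{(s+1)}=b(f^{(s)}).\tag{4}$$

The rescaling enlarges the class. This makes the residual nearly orthogonal to all of $\mathcal F$, as with the balancing weights of Hirshberg and Wager (2021).

**Greedy correction, for star-shaped classes.** Start from $\mathcal A=\emptyset$, $\nu=Bt^2$ and $\hat\beta=\hat\beta^{(1)}$. Repeat the following steps while rounds remain and $\nu\ge C_0\varepsilon/\sqrt k$, where $C_0\geq 1$ is a large constant.

1. Minimize $\frac12|\hat v_0-\hat vb-\sum_{a\in\mathcal A}\theta_aa|_n^2+\nu|\theta|_1$ over $b\in\mathcal B$ and $\theta$. Let $w$ be the residual.
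2. In one round, compute $h=\mathrm{LS}(\hat m_j\pm t^2w/\nu)-\hat m_j$ for $j=0,\dots,p$ and both signs. Shrink each $h$ to $a=h/\max(1,|h|_n/t)$.
3. If some such $a$ has $|\langle w,a\rangle_n|\ge2\nu$, add it to $\mathcal A$. Otherwise, set $\hat\beta=b$ and halve $\nu$.

## 3. Preliminaries

Fix $\kappa\in(0,1/2]$ and $A\ge2$.

**ASSUMPTION 3.1.** The data are i.i.d. from (1), with $\beta^*\in\mathcal B$ and $\lambda_{\min}(\mathbb E[v_i^Tv_i])\ge\kappa$. For all $x\in\mathbb R^p$ and $\lambda\in\mathbb R$,

$$\mathbb E[e^{v_ix}\mid\gamma_i]\le e^{|x|_2^2/2},\qquad\mathbb E[e^{\lambda\eta_i}\mid X_i,\gamma_i]\le e^{\lambda^2/2}.$$

**ASSUMPTION 3.2.** The class $\mathcal F$ contains $m_0,\dots,m_p$, and least squares minimizers over it exist. The class $\bar{\mathcal F}=\mathcal F-\mathcal F$ is star-shaped about $0$. With $\mathcal K=\{f\in\bar{\mathcal F}:|f|_n\le t\}$ and $\xi\sim N(0,I_n)$, almost surely

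$$\mathbb E_\xi\sup_{f\in\mathcal K}\langle\xi,f\rangle_n\le t^2.\tag{5}$$

**ASSUMPTION 3.3.** We have $k\ge2$, $p\ge n\vee k^2$ and $1\le r\le p$. For a sufficiently small $c_0=c_0(\kappa,A)$,

$$\frac{\log p}n\le t^2\le\frac{c_0}k,\qquad1\vee k\sqrt{\frac{\log p}n}\le B\le\sqrt k.$$

**REMARK.** As in Zhu (2017), the class contains the conditional means but need not contain $g=m_0-\sum_j\beta_j^*m_j$. The lower bounds use this freedom. The upper bound on $t^2$ corresponds to condition (18) of that paper. The lower bound on $B$ ensures that the $l_1$-constraint does not change the parametric rate. Note that $p\ge n\ge1/c_0$, so $p$ may be taken larger than any given constant.

**DEFINITION 1 (Learner).** A *call* is a pair $(I,z)$ with $I\subseteq\{1,\dots,n\}$ and $z\in\mathbb R^I$. A *learner* for $\mathcal F$ is a measurable rule that answers each call with a function minimizing $\sum_{i\in I}(z_i-f(\gamma_i))^2$ over $\mathcal F$.

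**DEFINITION 2 ($r$-round procedure).** The procedure sees the whole sample and a random seed. It knows $k$, $B$ and $t$, but not $\mathcal F$. In each of $r$ rounds it submits at most $p^A$ calls and receives the fitted functions. The responses $z$ are arbitrary measurable functions of the sample, the seed and the answers from earlier rounds. The subsamples $I$ depend only on $(\gamma_i)_{i\le n}$ and the seed. The output is any measurable function of everything seen.

This covers the procedures of Section 2, Zhu's estimator with a least squares first step, and their cross-fitted versions [Chernozhukov et al. (2018)].

Let $\mathcal R_r^{\rm star}$ be the infimum of those $x$ for which some $r$-round procedure satisfies $\mathbb P(|\hat\beta-\beta^*|_2>x)\le1/5$ for every class, learner and distribution obeying Assumptions 3.1 and 3.2. Define $\mathcal R_r^{\rm cvx}$ in the same way, with $\mathcal F$ also required to be convex and symmetric. Clearly $\mathcal R_r^{\rm cvx}\le\mathcal R_r^{\rm star}$.

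## 4. General bounds on the error after $r$ rounds

**THEOREM 4.1 (Convex symmetric classes).** *Under Assumption 3.3,*

$$c\Big\{\varepsilon+\frac B{\sqrt k}\Big(\frac{c\,kt^2}r\Big)^r\Big\}\le\mathcal R_r^{\rm cvx}\le C\Big\{\varepsilon+\frac B{\sqrt k}(Ckt^2)^r\Big\}.$$

*Refitting attains the upper bound with probability at least $1-C/p$, using $p+r$ calls in total.*

**REMARK.** In the hard instance, $\beta^*$ has $r+1$ pieces with unknown supports, and consecutive pieces share a weak confounder. A regression can detect a confounder only if its response is aligned with one of the two pieces involved. Each round therefore uncovers at most one more piece.

**THEOREM 4.2 (Star-shaped classes).** *Under Assumption 3.3,*

$$c\Big\{\varepsilon+\frac{B\sqrt k\,t^2}r\sqrt{\frac{\log2r}{\log p}}\Big\}\le\mathcal R_r^{\rm star}\le C\Big\{\varepsilon+\frac{B\sqrt k\,t^2}r\Big\}.$$

*Greedy correction attains the upper bound with probability at least $1-C/p$.*

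**REMARK.** The mechanism here is different. The main part of $\beta^*$ is known from the start, and suitable responses do correlate with the confounders. But the class also contains an ordered list of decoys, and one of them always fits at least as well as any detectable confounder. Adjusting for the decoys already seen only brings up the next one. Over a convex class, the solver could combine the confounders and the decoys in a single fit.

Taking $r=1$ in the lower bound of Theorem 4.1 and the upper bound of Theorem 4.2 shows that (2) is optimal.

**COROLLARY 4.1.** *Under Assumption 3.3,*

$$\mathcal R_1^{\rm cvx}\asymp\mathcal R_1^{\rm star}\asymp\sqrt{k\log p/n}+B\sqrt k\,t^2.$$

## 5. A leading case: first-step rate $n^{-1/4}$

For a scalar coefficient, a first-step rate of $n^{-1/4}$ gives the parametric rate in one round. In high dimensions it still gives $\varepsilon\asymp\sqrt{k\log p/n}$, but one round no longer suffices.

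**COROLLARY 5.1.** *Fix $a\in(0,1/2)$. Let $p=n$, $t=n^{-1/4}$, $k=\lceil n^a\rceil$ and $B=\sqrt k$, and let $n\to\infty$. The number of rounds necessary and sufficient for error $O(\sqrt{k\log p/n})$ is*

(i) *exactly $\lceil(1-a)/(1-2a)\rceil$ over convex symmetric classes;*

(ii) *of order $\sqrt{k/\log n}$ over star-shaped classes.*

*Proof.* Assumption 3.3 holds for large $n$. For fixed $r$, we have $(kt^2)^r\asymp n^{-r(1/2-a)}$. This is $O(\varepsilon)$ if and only if $r(1-2a)\ge1-a$, which gives (i).

In (ii), sufficiency is the upper bound of Theorem 4.2. The lower bound forces $r\gtrsim\sqrt{k\log 2r}/\log n$. Hence $\log 2r\gtrsim\log n$, and so $r\gtrsim\sqrt{k/\log n}$. ∎

Every integer greater than one occurs in (i). For $k\asymp n^{1/4}$, the best one-round error is of order $n^{-1/4}$, while the oracle rate is $n^{-3/8}\sqrt{\log n}$. Closing this gap takes two rounds over convex symmetric classes, and order $n^{1/8}/\sqrt{\log n}$ rounds over star-shaped ones.

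## 6. Future work

Two gaps remain. The bounds of Theorem 4.1 differ by a factor $(Cr)^r$, which matters when $r$ grows. Those of Theorem 4.2 differ by $\sqrt{\log p/\log2r}$, which is bounded only when $r$ is at least a power of $p$.

Our lower bounds also do not cover calls with weights or subsamples that depend on $(X,Y)$. Finally, it would be useful to extend the results to the sample selection model of Zhu (2017), in which $\gamma_i$ must itself be estimated.

## Appendix A: Proofs of the main results

### A.1. The upper bounds

We work on the event of Lemma S.1. Let $e_j=m_j-\hat m_j$ and $E=(e_1,\dots,e_p)$. Then $\hat v=v+E$ and $\hat v_0=v\beta^*+\eta+e_0$. Put

$$\omega=t^2+t\sqrt{k\log p/n},\qquad\mu(w)=\max_{0\le j\le p}|\langle w,e_j\rangle_n|.$$

Assumption 3.3 gives $\sqrt k\,\omega\le\varepsilon$ and $\omega\le2\sqrt k\,t^2$. Lemma S.1(a) and (c) give

$$\mu(\hat v_j)\le Ct^2,\qquad j=0,\dots,p.\tag{6}$$

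**LEMMA A.1.** *Let $f\in S\,\mathrm{conv}(\mathcal K)$ with $S\ge0$. Let $b$ solve (3), and let $w=\hat v_0-f-\hat vb$. Then*

$$|b-\beta^*|_2\le C\{\varepsilon+S\omega+\sqrt k\,\mu(w)\}.$$

*Proof.* Put $\Delta=b-\beta^*$. Then

$$w=\eta-v\Delta+\tilde f,\qquad\tilde f=e_0-Eb-f\in(CB+S)\,\mathrm{conv}(\mathcal K).\tag{7}$$

Comparing $b$ with $\beta^*$ in (3) gives

$$-2\langle w,\hat v\Delta\rangle_n\le|\hat v\Delta|_n^2.\tag{8}$$

For small $c_0$, we have $|E\Delta|_n\le Ct\sqrt k|\Delta|_2\le|v\Delta|_n/5$. Hence $|\hat v\Delta|_n^2\le\frac32|v\Delta|_n^2$. Substituting (7) into (8) yields

$$\tfrac14|v\Delta|_n^2\le\langle\eta+\tilde f,v\Delta\rangle_n+\langle w,E\Delta\rangle_n.$$

By Lemma S.1(b), the left side is at least $\kappa|\Delta|_2^2/8$. The right side is at most $C\{\varepsilon+(B+S)\omega+\sqrt k\mu(w)\}|\Delta|_2$. Finally, $B\omega\le\varepsilon$. ∎

With $f=0$, Lemma A.1 and (6) give

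$$|\hat\beta^{(1)}-\beta^*|_2\le C(\varepsilon+B\sqrt k\,t^2).\tag{9}$$

**Refitting.** Here $\bar{\mathcal F}=2\mathcal F$, and $f=f^{(s)}$ is a projection onto $3\sqrt k\bar{\mathcal F}$. Put $b=\hat\beta^{(s)}$ and $w=\hat v_0-\hat vb-f$. Write $w=\xi+\tilde f$, where $\xi=\eta+v(\beta^*-b)$ and $\tilde f=e_0-Eb-f$.

Since $e_0-Eb\in2\sqrt k\bar{\mathcal F}$, we have $\tilde f\in5\sqrt k\bar{\mathcal F}$. Therefore $\tilde f\in S\mathcal K$ with $S=\max(5\sqrt k,|\tilde f|_n/t)$.

For each $h\in\bar{\mathcal F}$, the function $e_0-Eb+\sqrt kh$ is feasible for the projection. So $\langle w,\tilde f+\sqrt kh\rangle_n\le0$, which gives

$$|\tilde f|_n^2+\sqrt k\langle w,h\rangle_n\le-\langle\xi,\tilde f\rangle_n\le CS\omega.$$

Taking $h=0$ shows that $S\le\max(5\sqrt k,C\omega/t^2)\le C\sqrt k$. In particular, $f\in C\sqrt k\,\mathcal K$. Taking $h=\pm e_j$ then shows that $\mu(w)\le C\omega$.

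The residual at $\hat\beta^{(s+1)}$ is $w+\hat v(\hat\beta^{(s)}-\hat\beta^{(s+1)})$. By Lemma A.1 and (6), the errors $x_s=|\hat\beta^{(s)}-\beta^*|_2$ satisfy

$$x_{s+1}\le C\varepsilon+Ckt^2(x_s+x_{s+1}).$$

Since $kt^2\le c_0$, this recursion and (9) prove the upper bound in Theorem 4.1.

**Greedy correction.** Every $a$ produced in Step 2 lies in $\mathcal K$. At a solution of Step 1, put $f=\sum\theta_aa$, $S=|\theta|_1$, $\Delta=b-\beta^*$ and

$$Q=\tfrac12|w|_n^2+\nu S-\tfrac12|\eta|_n^2.$$

By (7) and Lemma S.1(a), we have $|\langle\eta,w-\eta\rangle_n|\le\nu(B+S)/2$ if $C_0$ is large. This gives the first inequality below. Comparison with $(b,\theta)=(\beta^*,0)$ gives the second:

$$\nu(S-B)/2\le Q\le CB^2t^2.\tag{10}$$

Since $\nu\le Bt^2$, it follows that $\nu S\le CB^2t^2\le Cc_0$.

Suppose that Step 3 adds nothing. Each call in Step 2 fits at least as well as $m_j=\hat m_j+e_j$. Writing $x=|h|_n/t$, we obtain

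$$\pm\frac{2t^2}\nu\langle w,e_j\rangle_n-|e_j|_n^2\le\pm\frac{2t^2}\nu\langle w,h\rangle_n-|h|_n^2\le t^2\{4(1\vee x)-x^2\}\le4t^2.$$

Thus $\mu(w)\le C\nu$. As $\varepsilon\le\sqrt k\nu$ and $\omega\le\nu$, Lemma A.1 gives $|\Delta|_2\le C(\sqrt k+S)\nu$.

Optimality in $\theta$ gives $\langle w,f\rangle_n=\nu S$. Also $w-\eta=e_0-E\beta^*-f-\hat v\Delta$. Convexity and (8) therefore imply

$$Q\le\langle w,w-\eta\rangle_n+\nu S\le2B\mu(w)+\tfrac12|\hat v\Delta|_n^2\le CB\nu+C(k+S^2)\nu^2.$$

Here $k\nu\le B$, and $CS^2\nu^2\le\nu S/4$ for small $c_0$. Combining this with (10), we find that whenever $\nu$ is about to be halved,

$$S\le CB,\qquad Q\le CB\nu,\qquad|\Delta|_2\le C\sqrt k\,\nu.\tag{11}$$

It remains to count rounds. If Step 3 adds $a$, giving it the coefficient $\pm\nu/t^2$ lowers $Q$ by at least $\nu^2/(2t^2)$. Halving $\nu$ does not increase $Q$. By (10) and (11), each level $\nu$ starts with $Q\le CB\nu$, and $Q\ge-B\nu/2$ throughout. So the level $\nu=2^{-l}Bt^2$ lasts at most $C2^l$ rounds.

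Consequently, the last completed level satisfies $\nu\le C\max(Bt^2/r,\varepsilon/\sqrt k)$, and (11) gives the upper bound in Theorem 4.2. If no level is completed, then $r\le C$ or $B\sqrt kt^2\le C\varepsilon$, and (9) suffices. ∎

### A.2. A common construction for the lower bounds

**The model.** Let $\gamma_i$ be uniform on $[0,1)$, which we split into $100n^2$ equal cells. Let $\mathcal H$ be the set of step functions whose vector of heights has $l_2$-norm at most

$$\rho=t^2\sqrt n/4.$$

Take $d\le nt^2/4$ step functions with independent $N(0,1)$ heights. We call them *factors* and collect them in a row vector $\Psi$. Generate

$$Z_i=(Y_i,X_i)=\Psi(\gamma_i)\Lambda+\zeta_i,\qquad\zeta_i\sim N(0,\Omega),\qquad\Omega=\Gamma-\Lambda^T\Lambda,$$

with $\zeta_i$ independent of $\gamma_i$ and of the heights. The matrix $\Gamma$ is fixed, with $\Gamma_{YY}=1$ and $\Gamma_{XX}=I_p$. The loading matrix $\Lambda$ depends on hidden random variables, drawn independently of the heights.

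In every example $\Omega\succeq I/2$. For each value of the heights and the hidden variables, Assumption 3.1 then holds with $\beta^*=\Omega_{XX}^{-1}\Omega_{XY}$, provided that this vector lies in $\mathcal B$.

Every class $\mathcal F\subseteq\mathcal H+\mathrm{span}(\Psi)$ satisfies (5). To see this, let $P$ project $\mathbb R^n$ onto the span of the factors, and let $R$ be the incidence matrix of observations and cells. For $f\in\mathcal K$,

$$\xi^Tf\le t\sqrt n|P\xi|_2+2\rho|R^T(I-P)\xi|_2.$$

Since $\mathrm{tr}(R^TR)=n$, the right side has mean at most $t\sqrt{nd}+2\rho\sqrt n\le nt^2$.

With probability at least $0.99$, the $\gamma_i$ fall in distinct cells. We condition on such a design, on the seed, and on the heights in the empty cells. The subsamples are now fixed, and the factors are independent standard Gaussian vectors in $\mathbb R^n$. The rows $Z_i$ are i.i.d. $N(0,\Gamma)$ whatever the hidden variables are. The restriction of $\mathcal H$ to any subsample is the Euclidean ball of radius $\rho$.

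**Sign vectors.** Fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates each. A *random sign vector* on a set of blocks has exactly one nonzero entry in each of them. Its position is uniform and its value is $\pm1$ with equal probability, independently across blocks.

**The restricted run.** Each example has closed subclasses $\mathcal F^{(1)}\subseteq\dots\subseteq\mathcal F^{(r)}\subseteq\mathcal F$. The learner takes the first class in this list that contains a minimizer over $\mathcal F$. Within it, the learner returns a minimizer whose heights have least $l_2$-norm, breaking any remaining ties lexicographically.

In the *restricted run* of a procedure, round $s$ is answered by the same rule with $\mathcal F^{(s)}$ in place of $\mathcal F$. Say that a call in round $s$ of this run is *harmless* if $\mathcal F^{(s)}$ contains a minimizer over $\mathcal F$. If all calls are harmless, the restricted and actual runs coincide.

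Put $D=(A+3)\log p$. We say that a bound is *typical* if it fails with probability at most $Ce^{-D}$. We will show that each call is harmless whenever at most $Cp$ typical bounds hold. There are at most $p^{A+1}$ calls, so the two runs then coincide with probability at least $1-C/p\ge0.99$.

In each example, $\beta^*$ equals $\alpha u$ on some set of blocks, where $u$ is a random sign vector independent of the pair formed by $\alpha$ and the restricted output. Since $u$ and $-u$ are equally likely, that output has error at least $|\alpha||u|_2$ with probability at least $1/2$. The actual output then has such an error with unconditional probability greater than $1/5$. By averaging, this also holds for some fixed heights and hidden variables. Therefore

$$\text{the risk is at least any deterministic lower bound on }|\alpha||u|_2.\tag{12}$$

Below, $\delta\in(0,1)$ is a small constant, and the constants $C$ do not depend on it. We also put $k_1=\max(1,\lfloor B^2/2\rfloor)$, so that $B^2/4\le k_1\le\min(B^2,k/2)$.

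### A.3. The bound $\mathcal R_r^{\rm cvx}\ge c\varepsilon$

Let $u$ be a random sign vector on all $k$ blocks.

**The term $\sqrt kt^2$.** Put $\tau=\delta t$ and $\Gamma=I$. Use one factor $\psi$, with loadings $\tau$ on $Y$ and $\tau u$ on $X$. Then $\beta^*=-\tau^2u/(1-k\tau^2)\in\mathcal B$. Take $\mathcal F=\mathrm{conv}(\mathcal H\cup\{\pm\tau\psi\})$, and $\mathcal F^{(s)}=\mathcal H$ for all $s$.

The restricted run depends only on $Z$, which is independent of $u$. The residual of a call is a multiple of its response $z$. So the call is harmless if $\tau|z^T\psi|\le\rho|z|_2$.

Apply Lemmas S.2 and S.3 to $\psi-\tau Y$, and use the typical bound $|Y|_2\le C\sqrt n$. This gives $|z^T\psi|\le Ct\sqrt n|z|_2$, which suffices for small $\delta$. By (12), the risk is at least $\delta^2\sqrt kt^2$.

**The parametric term.** Take $\mathcal F=\{0\}$, let $X_i$ and $\eta_i$ be independent standard Gaussians, and set $\beta^*=\alpha u$ with $\alpha=\delta\sqrt{\log p/n}$. Then $\beta^*\in\mathcal B$.

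For fixed $b$, the event $|b-\alpha u|_2<\alpha\sqrt k/2$ forces $u^Tb/|b|_2\ge\sqrt{3k}/2$. By Lemma S.2, it has probability at most $\exp(-3k\log p/64)$. The Kullback–Leibler divergence from the model with $\beta^*=0$ is $\delta^2k\log p/2$. By Fano's inequality, any estimator has error below $\alpha\sqrt k/2$ with probability at most

$$\frac{\delta^2k\log p/2+\log2}{3k\log p/64}\le\frac12.\qquad∎$$

### A.4. The lower bound in Theorem 4.1

If $r>k/2$, the remaining term of the bound is at most $2t^2$. If $r>(\log p)/8$, it is at most $c^r\le1/p$ for small $c$. Section A.3 covers both cases, so we assume $r\le\min\{k/2,(\log p)/8\}$.

**The instance.** Put $\tau=\delta t$ and $k_2=\lfloor k/(2r)\rfloor\ge k/(4r)$. Let $u_1,\dots,u_{r+1}$ be independent random sign vectors on disjoint sets of blocks. The first uses $k_1$ blocks and each of the others uses $k_2$. Write $\bar u_l=u_l/|u_l|_2$.

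Take $\Gamma=I$ and factors $\psi_0,\dots,\psi_r$ with the following loadings:

- $\psi_0$ has loading $-1/4$ on $Y$ and $\bar u_1/4$ on $X$;
- for $l\ge1$, $\psi_l$ has loading $0$ on $Y$ and $\tau(u_l+u_{l+1})$ on $X$.

Then $d=r+1\le nt^2/4$ and $\mathrm{tr}(\Lambda^T\Lambda)\le1/8+2k\tau^2\le1/4$. Define

$$\mathcal F^{(s)}=\mathbb R\psi_0+\mathrm{conv}\big(\mathcal H\cup\{\pm2\tau\psi_l:1\le l<s\}\big),\qquad\mathcal F=\mathcal F^{(r+1)}.$$

Each $m_j$ involves at most two of $\psi_1,\dots,\psi_r$, with coefficients $\pm\tau$. Hence $m_j\in\mathcal F$.

The coefficient vector is

$$\beta^*=\frac1{16}\sum_{q\ge0}T^q\bar u_1,\qquad T=\frac{\bar u_1\bar u_1^T}{16}+\tau^2\sum_{l=1}^r(u_l+u_{l+1})(u_l+u_{l+1})^T.$$

The operator norms of $T$ on $l_1$ and on $l_2$ are at most $1/4$, so $\beta^*\in\mathcal B$. In the orthonormal system $(\bar u_l)$, the entries of $T$ are deterministic and nonnegative. Keeping only the path $1\to2\to\dots\to r+1$ in $T^r$ gives

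$$\bar u_{r+1}^T\beta^*\ge\frac1{16}\sqrt{\frac{k_1}{k_2}}\,(\tau^2k_2)^r\ge\frac B{32\sqrt k}\Big(\frac{\delta^2kt^2}{4r}\Big)^r.$$

The restricted output is a function of $(Z,\psi_0,\dots,\psi_{r-1})$, whose law does not depend on $u_{r+1}$. By (12), it remains to show that the calls are harmless.

**Reduction to a projection bound.** Consider a call $(I,z)$ in round $s$. It is a function of $W=(Z,\psi_0,\dots,\psi_{s-2})$, whose covariance involves only $u_1,\dots,u_{s-1}$. Restrict all vectors to $I$, and put

$$V_0=\mathrm{span}(\psi_0,\dots,\psi_{s-2}),\qquad V_1=V_0+\mathbb R\psi_{s-1},\qquad V=V_1+\mathbb Rz.$$

The restriction of $\mathcal F^{(s)}$ is invariant under orthogonal maps that fix $V$ pointwise. Projections onto closed convex sets are unique, so the residual $w$ lies in $V$. It is also orthogonal to $\psi_0$.

Suppose that $2\tau|w^T\psi_l|\le\rho|w|_2$ for all $l\ge s$. Then $\mathcal F$ and $\mathcal F^{(s)}$ have the same support function at $w$. The fit therefore satisfies the optimality condition over $\mathcal F$, and the call is harmless. Since $\rho/(2\tau)=t\sqrt n/(8\delta)$, it suffices to prove that, typically,

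$$|P_V\psi_l|_2\le Ct\sqrt n\qquad(l\ge s),\tag{13}$$

where $P_V$ is the orthogonal projection onto $V$.

**Proof of (13).** Let $C_1$ be a large constant. If $|I|\le C_1D$, then typically $|\psi_l|_2\le C\sqrt D\le Ct\sqrt n$. So assume $|I|>C_1D$.

The factor $\psi_l$ is independent of $V_1$, and $\dim V_1\le D$. So typically $|P_{V_1}\psi_l|_2\le C\sqrt D$. This settles the case $z\in V_0$.

Otherwise, let $\bar z$ be the unit vector along $z-P_{V_0}z$, which is a function of $W$. Apply Lemmas S.2 and S.3 conditionally on $u_1,\dots,u_{s-1}$, with $y=u_l+u_{l+1}$. They give the typical bound $|\bar z^T\psi_l|\le Ct\sqrt n$.

Next we show that $\bar z$ is far from $V_1$. Let $\lambda$ be the loading vector of $\psi_{s-1}$. Given $W$ and the hidden variables, $\psi_{s-1}$ has independent Gaussian entries with a common variance of at least $(1+\lambda^T\Omega^{-1}\lambda)^{-1}\ge1/2$. Its squared distance from $V_0+\mathbb Rz$ therefore stochastically dominates $\frac12\chi^2_{|I|-r}$, and is typically at least $|I|/4$. Typically also $|\psi_{s-1}|_2^2\le4|I|$.

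Hence the angle between $\bar z$ and $\psi_{s-1}-P_{V_0}\psi_{s-1}$ has sine at least $1/4$. That is, $|\bar z-P_{V_1}\bar z|_2\ge1/4$. The space $V$ is the orthogonal sum of $V_1$ and the line through $\bar z-P_{V_1}\bar z$, so

$$|P_V\psi_l|_2\le5|P_{V_1}\psi_l|_2+4|\bar z^T\psi_l|\le Ct\sqrt n.\qquad∎$$

### A.5. The lower bound in Theorem 4.2

If $nt^2<2^{16}r^2\log p$, then $B\sqrt kt^2/r\le2^8Bt\sqrt{k\log p/n}\le C\varepsilon$, and Section A.3 applies. So we assume $nt^2\ge2^{16}r^2\log p$. In particular, $2r\le p$. Put

$$J=2^{13}r,\qquad\tau^2=\delta^2t^2\sqrt{\frac{\log2r}{\log p}},\qquad\Theta=\frac\rho{2\tau}.$$

These choices give

$$\sqrt D\le C\delta\Theta/r,\qquad\tau\sqrt{nD/\log2r}\le C\delta\Theta.\tag{14}$$

**The instance.** Fix a set $S_1$ of $k_1$ coordinates in the first $k_1$ blocks, and let $e=\mathbf 1_{S_1}/\sqrt{k_1}$. Let $u$ be a random sign vector on the other $k-k_1$ blocks. Give each $j\in S_1$ an independent uniform label $h(j)\in\{1,\dots,J\}$. The hidden variables are $u$ and the labels.

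Take $\Gamma_{XY}=e/4$. The factors are $\chi_1,\dots,\chi_J$, $\psi$ and $\xi_1,\dots,\xi_r$, so $d\le2^{14}r\le nt^2/4$. The loadings are defined by

$$m_0=0,\qquad m_j=\tau(\chi_{h(j)}+\psi/J)\quad(j\in S_1),\qquad m_j=\tau u_j\psi\quad(j\notin S_1).$$

The matrix $T=(\Lambda^T\Lambda)_{XX}$ has operator norms at most $2k\tau^2\le1/4$ on $l_1$ and on $l_2$. Hence $\Omega\succeq I/2$ and $\beta^*=\frac14\sum_{q\ge0}T^qe\in\mathcal B$.

On the blocks of $u$, we have $\beta^*=\alpha u$ with $\alpha=\tau^2(u+\mathbf 1_{S_1}/J)^T\beta^*$. By symmetry, $\alpha$ depends only on the labels. After changing signs of coordinates so that $u\ge0$, all entries of $T$ are nonnegative. Therefore

$$\alpha|u|_2\ge\frac{\tau^2\sqrt{k_1}}{4J}\sqrt{\frac k2}\ge\frac{c\,\tau^2B\sqrt k}r.\tag{15}$$

**The class.** Let $\bar\chi=J^{-1}\sum_h\chi_h$, and define the decoys

$$\varphi_l=\lambda_l\bar\chi+\sqrt{1-\lambda_l^2/J}\;\xi_l,\qquad\lambda_l=64-32l/r,\qquad l=1,\dots,r.$$

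Their entries have unit variance. Write $[\phi]=\{x\phi:|x|\le\tau\}$ and $\Phi=\{\psi\}\cup\{\chi_h+\psi/J:h\le J\}$. Set

$$\mathcal F^{(s)}=\mathcal H\cup\bigcup_{l\le s}[\varphi_l],\qquad\mathcal F=\mathcal F^{(r)}\cup\bigcup_{\phi\in\Phi}[\phi].$$

The class $\mathcal F$ contains every $m_j$. It is star-shaped about $0$, and hence so is $\bar{\mathcal F}$.

The covariance of $\varphi_l$ with $X_j$ is $\lambda_l\tau/J$ for $j\in S_1$ and $0$ otherwise. Its covariance with $Y$ is $0$. So $(Z,\varphi_1,\dots,\varphi_r)$ is independent of the hidden variables, and so is the restricted output. By (12) and (15), it remains to show that the calls are harmless.

**Correlations of a response.** A call $(I,z)$ in round $s$ is a function of $W=(Z,\varphi_1,\dots,\varphi_{s-1})$. Restrict all vectors to $I$. If $|z|_2\le\rho$, then $\mathcal H$ fits exactly. Otherwise put

$$\bar z=z/|z|_2,\qquad x=|\bar z^T\bar\chi|,\qquad M=\max_{l\le s}|\bar z^T\varphi_l|.$$

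For $l\ge s$, the factor $\xi_l$ is independent of $W$. By (14), typically

$$\big|\,|\bar z^T\varphi_l|-\lambda_lx\,\big|\le C\delta\Theta/r\qquad(l\ge s).\tag{16}$$

The vector $\chi_h-\bar\chi$ is uncorrelated with $Y$ and with the decoys. Its covariance with $X$ is $\tau y$, where $y_j=1\{h(j)=h\}-1/J$ on $S_1$ and $y_j=0$ elsewhere. By Lemmas S.2 and S.3 and (14), typically

$$|\bar z^T\chi_h|\le x+C\delta\Theta\le M/32+C\delta\Theta.\tag{17}$$

The second step uses (16) with $l=s$.

To treat $\psi$, put $\theta_l=-\lambda_l/(J-\lambda_l^2)$ for $l<s$, and choose $\theta_s$ so that $\sum_{l\le s}\theta_l\lambda_l=1$. Then $|\theta_l|\le1/(64r)$ for $l<s$, and $0<\theta_s\le1/16$. Thus $|\theta|_1\le1/8$.

The vector $\psi-\sum_{l\le s}\theta_l\varphi_l$ has covariance $0$ with $Y$ and $\tau u$ with $X$. For $l<s$, its covariance with $\varphi_l$ is $-\lambda_l/J-\theta_l(1-\lambda_l^2/J)=0$. Lemmas S.2 and S.3 apply again, so typically

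$$|\bar z^T\psi|\le M/8+C\delta\Theta.\tag{18}$$

**Comparison of fits.** Let $\phi$ belong to $\Phi$, or be a decoy $\varphi_l$ with $l>s$. We show that no element of $[\phi]$ fits better than the best element of $\mathcal F^{(s)}$.

The ball $\mathcal H$ reduces the sum of squares by $2\rho|z|_2-\rho^2\ge\rho|z|_2$. The segment $[\phi]$ reduces it by at most $2\tau|z^T\phi|$. So we may assume that $|\bar z^T\phi|\ge\Theta$. We claim that, for small $\delta$,

$$M\ge\Big(1+\frac1{4r}\Big)|\bar z^T\phi|.\tag{19}$$

For $\phi=\varphi_l$, this follows from (16), because $\lambda_s/\lambda_l\ge1+1/(2r)$. For $\phi\in\Phi$, (17) and (18) give $|\bar z^T\phi|\le M/4+C\delta\Theta$, and hence $M\ge2|\bar z^T\phi|$.

Let $\varphi$ be a decoy attaining $M$. The typical bounds for norms of Gaussian vectors, applied to all decoys and all elements of $\Phi$, give

$$|\varphi|_2\le\sqrt{|I|}+C\sqrt D,\qquad\sqrt{|I|}-C\sqrt D\le|\phi|_2\le2\sqrt{|I|}+C\sqrt D.$$

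Since $|\phi|_2\ge\Theta$, (14) implies $\sqrt{|I|}\ge\Theta/3$. Consequently,

$$|\varphi|_2/|\phi|_2\le1+C\delta/r\le1+1/(4r).\tag{20}$$

Given $a\phi\in[\phi]$, put $a'=a\,z^T\phi/z^T\varphi$. By (19), $|a'|\le|a|$, so $a'\varphi\in\mathcal F^{(s)}$. It has the same inner product with $z$ as $a\phi$. By (19) and (20), its norm is no larger. It therefore fits at least as well, and the call is harmless. ∎

## Appendix S: Technical lemmas

**LEMMA S.1.** *Under Assumptions 3.1–3.3, the following hold with probability at least $1-C/p$.*

(a) *For $\xi\in\{\eta,v_0,\dots,v_p\}$, we have $\sup_{f\in\mathcal K}|\langle\xi,f\rangle_n|\le Ct^2$. Also $\max_{j\ge1}|\langle\eta,v_j\rangle_n|\le C\sqrt{\log p/n}$.*

(b) *For all $2k$-sparse unit vectors $u$,*

$$\kappa/2\le|vu|_n^2\le2,\qquad|\langle\eta,vu\rangle_n|\le C\sqrt{k\log p/n},\qquad\sup_{f\in\mathcal K}|\langle vu,f\rangle_n|\le C\omega.$$

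(c) *For $j=0,\dots,p$, we have $e_j\in C\mathcal K$.*

*Proof.* We use Talagrand's comparison inequality in its tail form [Vershynin (2018), Section 8.6]. Together with (5), it says the following. If, given the design, $\xi$ has independent centered sub-Gaussian entries with bounded parameter, then

$$\sup_{f\in\mathcal K}|\langle\xi,f\rangle_n|\le C(t^2+t\sqrt{x/n})$$

with probability at least $1-2e^{-x}$. Taking $x=3\log p$ gives the first part of (a).

The $2k$-sparse unit vectors have a $1/4$-net, built support by support, with at most $(9p)^{2k}$ points. Taking $x=Ck\log p$ and a union bound over this net gives the last part of (b). Bernstein's inequality on the same net gives the first part, because $k\log p\le c_0n$. The remaining bounds are sub-Gaussian tail bounds for $\eta$ given $(X,\gamma)$.

For (c), the definition of $\hat m_j$ and star-shapedness give $|e_j|_n^2\le2|\langle v_j,e_j\rangle_n|\le Ct^2\max(1,|e_j|_n/t)$. So $|e_j|_n\le Ct$. ∎

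**LEMMA S.2.** *The bound $\mathbb Ee^{x^Ty}\le e^{\sigma^2|x|_2^2/2}$ holds for all $x$ in the following cases:*

(a) *$y$ is a random sign vector and $\sigma^2=8/\log p$;*

(b) *$y$ has independent centered Bernoulli$(1/J)$ entries, $J\ge3$, and $\sigma^2=1/\log J$.*

*Proof.* For (a), it suffices to treat one block, of size $b$. Put $\ell=\log(2eb)\ge\frac12\log p$ and $a=|x|_2$. Expanding in power series gives

$$\mathbb Ee^{x^Ty}=b^{-1}\sum_j\cosh x_j\le1+(\cosh a-1)/b.$$

If $a\ge\ell/2$, this is at most $e^a\le e^{2a^2/\ell}$. Otherwise,

$$(\cosh a-1)/b\le a^2e^{\ell/2}/(2b)=a^2e^{1-\ell/2}\le2a^2/\ell.$$

Part (b) follows from the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013). It states that a centered Bernoulli$(\pi)$ variable satisfies the bound with $\sigma^2=(1-2\pi)/\{2\log((1-\pi)/\pi)\}$. ∎

**LEMMA S.3.** *Let $U$ take finitely many values. Given $U$, let the $n$ rows of $(W,\phi)$ be i.i.d. centered Gaussian, where $X$ is a block of columns of $W$ and $\phi$ is a single column. Suppose that:*

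- *the row covariance $\Gamma_W$ of $W$ is invertible and does not depend on $U$;*
- *the conditional covariance of $X_i$ given the other entries of $W_i$ is at least $I/2$;*
- *$\phi_i$ has variance at most $4$, covariance $\tau y$ with $X_i$, and covariance $0$ with the other entries of $W_i$;*
- *$y=y(U)$ satisfies $|y|_2^2\le k\le\tau^{-2}$ and $\mathbb Ee^{x^Ty}\le e^{\sigma^2|x|_2^2/2}$ for all $x$.*

*Then every unit vector $z=z(W)$ satisfies*

$$|z^T\phi|\le C\sqrt D\,(1+\tau\sigma\sqrt n)$$

*with probability at least $1-Ce^{-D}$.*

In Appendix A, the other columns of $W$ are $Y$ and linear combinations of factors, so the second condition follows from $\Omega\succeq I/2$. Vectors on a subsample are extended by zeros.

*Proof.* The matrix $W$ is independent of $U$. Let $\tilde X$ consist of the columns of $W\Gamma_W^{-1}$ that correspond to $X$. Its rows are Gaussian with covariance $(\Gamma_W^{-1})_{XX}\preceq2I$.

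Gaussian regression gives $\phi=\tau\tilde Xy+\zeta$. Given $(W,U)$, the entries of $\zeta$ are independent centered Gaussians with variance at most $4$. Thus $|z^T\zeta|\le C\sqrt D$ with probability at least $1-e^{-D}$.

Let $\mathcal T$ be the finite set of conditional means $\bar y=\mathbb E[y\mid y\in S]$, over sets $S$ with $\mathbb P(y\in S)\ge e^{-D}$. Jensen's inequality gives

$$x^T\bar y\le D+\log\mathbb Ee^{x^Ty}\qquad\text{for all }x\in\mathbb R^p,\ \bar y\in\mathcal T.$$

Taking $x=\bar y/\sigma^2$ shows that $|\bar y|_2\le\sigma\sqrt{2D}$. Next take $x=\lambda\xi$ with $\xi\sim N(0,I_p)$, and apply Jensen's inequality again. This shows that the Gaussian width of $\mathcal T$ satisfies

$$\mathbb E\max_{\bar y\in\mathcal T}\xi^T\bar y\le\inf_{\lambda>0}(D/\lambda+\lambda k/2)=\sqrt{2kD}.$$

Put $L=\max_{\bar y\in\mathcal T}|\tilde X\bar y|_2$. Chevet's inequality [Vershynin (2018), Section 8.7] bounds $\mathbb EL$ by a constant times the sum of the Gaussian width and $\sqrt n\max_{\mathcal T}|\bar y|_2$. Moreover, $L$ is a $\sqrt{2k}$-Lipschitz function of a standard Gaussian matrix. Hence, with probability at least $1-e^{-D}$,

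$$L\le C\sqrt D(\sigma\sqrt n+\sqrt k).$$

Now fix $W$. If the set $\{y:z^T\tilde Xy>L\}$ had probability at least $e^{-D}$, its conditional mean would lie in $\mathcal T$ and satisfy $|\tilde X\bar y|_2>L$. This is impossible. The same holds for $-z$. So $|z^T\tilde Xy|\le L$ with conditional probability at least $1-2e^{-D}$. Since $\tau\sqrt k\le1$, the lemma follows. ∎
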